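# Population Recovery From a Few Features per Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many populations consist of a small number of types, each described by a long list of features, while only a few features of any one individual can be seen. Population recovery asks for the types and their frequencies. The standard way to assemble them from small marginals is the partial identification method of Wigderson and Yehudayoff, whose complexity for $k$ types was known to lie between $k^{\Omega(\log\log k)}$ and $k^{O(\log k)}$. We close this gap: the complexity is $k^{\Theta(\log k/\log\log k)}$. We then show that small marginals contain much more information than this method extracts. We give an algorithm that acquires $\lfloor\log_2k\rfloor+1$ features per instance, which is the minimum possible. It learns any distribution on $k$ strings of length $d$ to $\ell_1$ error $\varepsilon$ from $\mathrm{poly}(d)\,k^{O(\log\log k)}\varepsilon^{-2}$ instances, in time polynomial in this number. It needs neither the support nor a lower bound on the frequencies, and it tolerates features missing completely at random in arbitrarily dependent patterns.

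## 1 Introduction

Complete records of individuals are often out of reach. A respondent answers a handful of survey questions, a user compares a few pairs of items, and a patient takes a few of the available tests. If the population contains only $k$ distinct types, these fragments can nevertheless determine it, because marginals on about $\log_2 k$ features identify a distribution with $k$ support points.

Identification alone does not give an efficient learner. Marginals are estimated from data, and their errors are amplified when they are combined. Wigderson and Yehudayoff (2012) bounded this amplification by $k^{O(\log k)}$ using *partial identification*, and showed that their method cannot do better than $k^{\Omega(\log\log k)}$. Later algorithms are faster, but they read whole instances and rely on independent noise across features. Two questions therefore remain: how good is partial identification, and can a learner confined to small marginals do better?

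We answer both questions.

- We determine the complexity of partial identification up to a constant in the exponent, improving both the known upper bound and the known lower bound (Theorem 1).
- We show that marginals on $\lfloor\log_2k\rfloor+1$ features determine the population with error amplification $k^{O(\log\log k)}$, independently of the dimension. With $k^{\gamma}$ features, for any fixed $\gamma>0$, the amplification is polynomial (Theorem 2).
- We turn this bound into an algorithm for unknown supports and arbitrary frequencies (Theorem 3). Its feature budget cannot be reduced (Proposition 1).

## 2 Related Work

In this section, we describe the closest earlier results and the ideas that we take from them.

**Population recovery.** Dvir et al. (2012) introduced the problem. For independent erasures, Moitra and Saks (2013) gave a polynomial-time algorithm. Polyanskiy et al. (2017) and De et al. (2020) obtained sharp bounds for unrestricted supports. For independent bit flips and $k$ types, the dependence on $k$ was reduced from $k^{O(\log k)}$ (Wigderson and Yehudayoff, 2012) to $k^{O(\log\log k)}$ (Lovett and Zhang, 2015), and then to a polynomial (De et al., 2016). The last two algorithms discard distant types by comparing Hamming distances on the whole noisy instance, which a small feature budget does not allow. We do not improve their bounds in the independent-noise model.

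**Recovery from small marginals.** Learning with a per-instance feature budget goes back to Ben-David and Dichterman (1998). Exact $b$-wise marginals determine every distribution with fewer than $2^b$ support points (Kahle, 2010). Mao and Wu (2022) recover a mixture of $k$ rankings from groups of $\lfloor\log_2k\rfloor+1$ pairwise comparisons, given their exact joint distributions. For estimated marginals of logarithmic size, the best dimension-free amplification that we know of is the $k^{O(\log k)}$ of Wigderson and Yehudayoff.

**Interpolation with small coefficients.** Our proofs build on the halving argument of Wigderson and Yehudayoff, which conditions on the less common value of a feature. Lovett and Zhang construct interpolating polynomials of degree $\log_2 k$ and coefficient sum $k^{1+\log_2 r}$ for strings of Hamming weight at most $r$. The case $\theta=1/2$ of our Lemma 1 gives a bound of the same form. Goaoc et al. (2015) obtain quasi-polynomial bounds for the related problem of shortening inclusion–exclusion formulas. Our main new step is to pass through *long* conjunctions, which can be had at polynomial cost, and to shorten them repeatedly.

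## 3 Problem Formulation

In this section, we define the learning problem and the oracle through which our algorithm uses the data. Throughout, $\log$ has base two and $k\ge2$.

### 3.1 Population Recovery with a Feature Budget

Let $\pi$ be an unknown distribution on $\{0,1\}^d$ that is *$k$-sparse*, meaning that it has at most $k$ support points. For each independent instance $x\sim\pi$, the learner requests at most $b$ features, chosen using its earlier observations. It must output a distribution $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$. Other finite alphabets reduce to this case by writing each symbol in binary.

### 3.2 Missing Features

We also allow requested features to be unavailable. Each instance has an i.i.d. mask that is independent of $x$, so the data are missing completely at random (MCAR). We assume only that every set of at most $b$ features is jointly available with probability at least $q$, for a known $q>0$. The entries of a mask may be arbitrarily dependent. Complete data correspond to $q=1$.

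### 3.3 Subcube Oracles

A *subcube* of *width* $|S|$ is a set $C=\{x:x_S=a\}$. For $f:\{0,1\}^d\to\mathbb R$, we write
$$
f(C)=\sum_{x\in C}f(x),\qquad \|f\|_{(b)}=\max_{\operatorname{width}(C)\le b}|f(C)|.
$$
A *$(b,\tau)$-oracle* for $f$ takes a subcube of width at most $b$ and returns $f(C)$ with an arbitrary error of size at most $\tau$. We use the abbreviations
$$
b_0=\lfloor\log k\rfloor+1,\qquad \lambda=1+\log\frac{\log k}{\log b}\quad(b_0\le b\le k).
$$
Thus $\lambda=O(\log\log k)$ at $b=b_0$, and $\lambda=1+\log(1/\gamma)$ at $b=k^\gamma$.

## 4 Theoretical Analysis

In this section, we first examine what small marginals can hide. We then analyze partial identification, introduce staged recovery, and bound its data requirements. The proofs are in Appendix A.

### 4.1 What Small Marginals Can Hide

**Example 1 (The Star).** Let $\pi$ be the point mass at $0$, and let $\pi'$ be uniform on the unit vectors $e_1,\dots,e_k$. Then $\|\pi-\pi'\|_1=2$. A subcube that fixes $j$ features to zero separates them by at most $j/k$, and any other subcube by at most $1/k$. Hence $\|\pi-\pi'\|_{(b)}\le b/k$.

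Example 1 shows that an error amplification of $2k/b$ is unavoidable. Below the budget $b_0$, the amplification is infinite, by the standard parity example.

**Proposition 1 (The minimum budget).** *If $b<b_0$ and $d>b$, there are two $k$-sparse distributions with disjoint supports that no learner with budget $b$ can distinguish.*

### 4.2 Partial Identification and Staged Recovery

On the strings of Example 1, the mass of $0$ is the total mass minus the masses of the $e_i$. Partial identification extends this subtraction to any support.

**Definition 1 (Partial Identification; Wigderson and Yehudayoff, 2012).** Let $V\subseteq\{0,1\}^d$, and assign a subcube $C_v\ni v$ to each $v\in V$. Draw an edge from $v$ to every other $u\in C_v\cap V$. If this graph is acyclic, it is a *partial identification (PID) graph*. Its *width* is the largest width of a subcube $C_v$. Its *cost* is the largest value of
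$$
\operatorname{cost}(v)=1+\sum_{v\to u}\operatorname{cost}(u).
$$

For $\pi$ supported on $V$, the identity $\pi(v)=\pi(C_v)-\sum_{v\to u}\pi(u)$ recovers each frequency, and the cost bounds the error amplification. At a fixed noise rate, the number of instances used to estimate $\pi(C_v)$ is exponential in the width. The guarantee of the method is therefore governed, up to a polynomial, by
$$
\Gamma(k)=\max_{|V|\le k}\ \min_{G\text{ a PID graph of }V}\ 2^{\operatorname{width}(G)}\operatorname{cost}(G).
$$

**Theorem 1 (The complexity of partial identification).** *Let $k$ be sufficiently large, and let $w$ be an integer with $\log k\le w\le k^{1/8}$.*

*(a) Every $V$ with $|V|\le k$ has a PID graph of width at most $w$ and cost at most $k^{\log k/\log\max\{2,\,w/\ln k\}}$.*

*(b) For some $V$ with $|V|\le k$, every PID graph of width at most $w$ has cost at least $k^{\log k/(64\log w)}$.*

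*Consequently,*
$$
\Gamma(k)=k^{\Theta(\log k/\log\log k)}.
$$

For fixed $\gamma>0$, parts (a) and (b) also match, up to a constant in the exponent, at every width $w\ge\log^{1+\gamma}k$ in this range.

Thus wide subcubes make the cost small, but the learner cannot afford to query them. Our approach is to simulate them.

**Definition 2 (Staged Recovery).** Fix widths $s_0,s_1,\dots$. *Staged recovery* answers a query of width $s_j$ by learning the entire marginal on the queried features, using queries of width $s_{j+1}$. Only the queries of the last stage are answered from data.

To see why this helps, consider $k$ types on $s$ features, and call a feature *balanced* if each of its values occurs in more than a $\theta$ fraction of the types. Splitting on a balanced feature partitions the problem and duplicates no work. If no feature is balanced, we subtract $s$ overlapping subproblems, as in Example 1, but each contains at most a $\theta$ fraction of the types.

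With $\theta\approx s^{-1/2}$, this recursion has polynomial size and depth $O(\sqrt s\log k)$. A marginal of a $k$-sparse distribution is again $k$-sparse, so the step can be repeated. After $O(\log\log k)$ repetitions, the width is polylogarithmic, and ordinary halving finishes the task.

### 4.3 Stability and Data Requirements

**Theorem 2 (Stability of small marginals).** *There is an absolute constant $c$ such that, for $b_0\le b\le k$ and every $f:\{0,1\}^d\to\mathbb R$ with at most $k$ positive and at most $k$ negative entries,*
$$
\|f\|_1\le k^{c\lambda}\,\|f\|_{(b)}.
$$
*In particular, this holds for the difference of two $k$-sparse distributions.*

Theorem 2 does not say which subcubes to query when the support is unknown. Further, types that are too rare to be discovered still perturb the answers. The next theorem handles both difficulties.

**Theorem 3 (Data requirements of staged recovery).** *There is an absolute constant $c$ with the following property. Let $b_0\le b\le k$ and $\varepsilon,\delta\in(0,1)$. For every $k$-sparse $\pi$, staged recovery requests at most $b$ features from each of at most*
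$$
N=\frac{d^{\,c}\,k^{c\lambda}}{q\,\varepsilon^2}\,\log\frac2\delta
$$
*instances. It runs in time polynomial in $N$ and, with probability at least $1-\delta$, outputs a $k$-sparse distribution $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$.*

For example, let the features be the pairwise comparisons of $n$ items. A mixture of $k$ rankings can then be learned from $\mathrm{poly}(n)\,k^{O(\log\log k)}\varepsilon^{-2}$ users who each make $b_0$ comparisons. This is the group size that Mao and Wu (2022) showed to be necessary even with exact probabilities.

Theorem 2 also bears on the question of how large the Möbius function of a lattice of given size can be (see Stanley, 2012, Chapter 3).

**Corollary 1.** *The Möbius function of every lattice with $k\ge 4$ elements satisfies $|\mu(\hat0,\hat1)|\le k^{O(\log\log k)}$.*

## 5 Conclusion

We have shown that (i) partial identification has complexity $k^{\Theta(\log k/\log\log k)}$; (ii) staged recovery reduces the dependence on $k$ to $k^{O(\log\log k)}$ at the minimum feature budget; and (iii) a budget of $k^\gamma$ makes this dependence polynomial.

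We have not shown that Theorems 2 and 3 are optimal at logarithmic budgets, where a polynomial bound remains possible. By the proof of Corollary 1, such an improvement of Theorem 2 would give a polynomial bound on the Möbius function of every finite lattice.

## A Proofs

### A.1 Proof of Proposition 1

Take the uniform distributions on the strings of even and of odd parity in $\{0,1\}^{b+1}$, padded with zeros. Each has $2^b\le k$ support points, and they agree on every subcube of width at most $b$. Given the learner's randomness and earlier observations, each possible transcript of an instance corresponds to such a subcube. The observations therefore have the same law under both distributions. ∎

### A.2 Proof of Theorem 1

**The upper bound.** Let $\theta=\min\{1/2,(\ln k)/w\}$. Call a subcube $C$ *admissible* if
$$
|C\cap V|\le k(1-\theta)^{\operatorname{width}(C)}.
$$
The whole cube is admissible. For each $v$, choose an admissible $C_v\ni v$ that minimizes $n_v=|C_v\cap V|$. Since $n_v\ge1$, the width of $C_v$ is at most $\ln k/\ln\frac1{1-\theta}\le w$.

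Suppose that $v\to u$, and split $C_v$ on a feature where $u$ and $v$ differ. The half containing $v$ has fewer than $n_v$ points of $V$, so it is not admissible. It therefore has more than $(1-\theta)n_v$ points. The half containing $u$ then has fewer than $\theta n_v\le(1-\theta)n_v$ points, so it is admissible. Hence $n_u<\theta n_v$.

The graph is thus acyclic, and its longest path has $D\le\log k/\log(1/\theta)$ edges. Out-degrees are at most $k-1$, so induction on the path length bounds the cost by $k^D$. This proves (a).

**A covering family.** Let $m=\lfloor\sqrt k\rfloor$. We need a family $\mathcal F\subseteq\{0,1\}^m$ with the following property: for every $i\in[m]$ and $T\subseteq[m]\setminus\{i\}$ with $|T|\le w$, some member equals one at $i$ and zero on $T$.

We use the usual random construction of cover-free families. Draw $M=\lfloor e(w+1)^2\ln m\rfloor+1$ strings whose bits are independently one with probability $1/(w+1)$. Each string serves a fixed pair $(i,T)$ with probability at least $1/(e(w+1))$. It suffices to consider $|T|=w$, so the probability that some pair is not served is at most
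$$
m^{w+1}\exp\left(-\frac{M}{e(w+1)}\right)<1.
$$
Thus $\mathcal F$ exists. Since $w\ge\log k$, we have $|\mathcal F|\le M\le w^4$ for large $k$.

**The hard population.** Let $t=\lfloor\log k/(8\log w)\rfloor\ge1$, and consider strings made of $t$ blocks of length $m$. Level $0$ consists of the zero string. For $1\le j\le t$, level $j$ consists of all strings
$$
(p_1,\dots,p_{j-1},e_i,0,\dots,0),\qquad p_1,\dots,p_{j-1}\in\mathcal F,\quad i\in[m].
$$
Let $V$ be the union of the levels. Then $|V|\le1+m\sum_{j=0}^{t-1}M^j\le mM^t\le k$.

Consider any PID graph of width at most $w$ and a string $v$ at level $j<t$. Let $S$ be the set of features fixed by $C_v$. If $j\ge1$, replace the block $e_i$ by a member of $\mathcal F$ that agrees with it on $S$. Then replace block $j+1$ by any unit vector whose nonzero position lies outside $S$.

This gives at least $m-w$ distinct strings at level $j+1$, all in $C_v$. The smallest cost at level $j$ is therefore at least $m-w$ times the smallest cost at level $j+1$. Since $m-w\ge k^{1/4}$ and $t\ge\log k/(16\log w)$,
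$$
\operatorname{cost}(0)\ge(m-w)^t\ge k^{\log k/(64\log w)}.
$$
This proves (b).

**The value of $\Gamma(k)$.** Part (a) with $w=\lceil\log^{3/2}k\rceil$ gives
$$
\Gamma(k)\le 2\,k^{\sqrt{\log k}}\,k^{2\log k/\log\log k}.
$$
For the lower bound, take the population of part (b) with $w=\lfloor\log^2k\rfloor$. A PID graph of width above $w$ has $2^{\operatorname{width}}>k^{\log k}$. Every other PID graph has cost at least $k^{\log k/(128\log\log k)}$. ∎

### A.3 Proof of Theorem 2

The proof has three steps:

1. We construct an interpolating function with small coefficients (A.3.1).
2. We use it to compare marginals of two widths (A.3.2).
3. We repeat this comparison along a schedule of widths (A.3.3).

An *expansion* is a sum $P=\sum_ja_j\mathbf 1_{C_j}$ of subcube indicators. Its *width* is the largest width of a term, its *size* is the number of terms, and its *weight* is $\sum_j|a_j|$. We write $f(P)=\sum_xf(x)P(x)$. Multiplying an expansion by the indicator of a subcube at most adds their widths, and increases neither size nor weight.

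A *stage* is a pair $(s,\theta)$ with an integer $s\ge1$ and $0<\theta\le1/2$. From now on, its parameters are
$$
w=\left\lfloor\frac{\ln k}{\ln\frac1{1-\theta}}\right\rfloor\le\frac{\ln k}{\theta},\qquad
\alpha=\max\left\{1,\frac{\log(16s)}{\log(1/\theta)}\right\},\qquad A=k^\alpha .
$$
In particular, $A\ge k$ and
$$
\theta^\alpha\le\frac1{16s}. \tag{1}
$$
In Lemmas 1–4, we fix a stage and work on a cube of dimension at most $s$.

#### A.3.1 Construct an Interpolating Majorant

**Lemma 1.** *For every set $U$ of at most $k$ strings and every $g:U\to[-1,1]$, there is an expansion $P$ such that $P=g$ on $U$ and $P\ge1$ outside $U$. Its width is at most $w+1$, its size and weight are at most $3sA$, and it can be computed in time polynomial in $sA$.*

*Proof.* For $U=\emptyset$, take $P=1$. For $u=|U|\ge1$, we prove by induction that size and weight at most $3su^\alpha$ suffice.

*Case 1: some feature $i$ takes each value on more than $\theta u$ strings of $U$.* Split $U$ according to this feature into sets of sizes $u_0,u_1<(1-\theta)u$. Let $P_0,P_1$ be the expansions for the two restrictions of $g$, and set
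$$
P=\mathbf 1\{x_i=0\}P_0+\mathbf 1\{x_i=1\}P_1 .
$$
This function has the required values. Its size and weight are at most $3s(u_0^\alpha+u_1^\alpha)\le3su^\alpha$.

*Case 2: there is no such feature.* Then there is a string $z$ such that every set $U_i=\{x\in U:x_i\ne z_i\}$ has at most $\theta u$ elements. Let $a=g(z)$ if $z\in U$, and $a=1$ otherwise. For $x\in U_i$, define
$$
g_i(x)=\begin{cases}(g(x)-a)/2,&\text{if $i$ is the first feature on which $x$ and $z$ differ},\\0,&\text{otherwise}.\end{cases}
$$
These values lie in $[-1,1]$. Let $P_i$ be the expansion for $(U_i,g_i)$, and set
$$
P=a+2\sum_i\mathbf 1\{x_i\ne z_i\}P_i .
$$
We check its values:

- At $x=z$, we have $P(x)=a$, as required.
- At $x\in U\setminus\{z\}$, only the first differing feature contributes, so $P(x)=g(x)$.
- At $x\notin U\cup\{z\}$, at least one indicator equals one and every $P_i(x)\ge1$, so $P(x)\ge a+2\ge1$.

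If $U_i$ is empty, then $P_i$ has size and weight one. Otherwise, they are at most $3s(\theta u)^\alpha\le u^\alpha$ by (1). Hence $P$ has size and weight at most $1+2su^\alpha\le3su^\alpha$.

In both cases, each recursive call fixes one feature and multiplies the number of strings by at most $1-\theta$. A nonempty set therefore occurs at depth at most $w$, and the width is at most $w+1$. Every leaf and every Case 2 node contributes a term to the count above, so the recursion has $O(sA)$ nodes. ∎

#### A.3.2 Compare Two Widths

**Lemma 2.** *If $f$ has at most $k$ positive entries, then $\|f\|_1\le3sA\,\|f\|_{(w+1)}$.*

*Proof.* Apply Lemma 1 to $U=\{x:f(x)>0\}$ and $g=-1$. Then $f(x)P(x)\le-|f(x)|$ for every $x$. Summing gives $\|f\|_1\le|f(P)|\le3sA\|f\|_{(w+1)}$. ∎

Now let $f$ be defined on a cube of any dimension, with at most $k$ positive entries. Every marginal of $f$ also has at most $k$ positive entries. Applying Lemma 2 to each marginal on at most $s$ features gives
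$$
\|f\|_{(s)}\le3sA\,\|f\|_{(w+1)}. \tag{2}
$$

#### A.3.3 Choose the Schedule

Let $\ell=8\log k$, and define
$$
s_0=k^3,\qquad \theta_j=(16s_j)^{-1/2},\qquad s_{j+1}=\lfloor\ell\sqrt{s_j}\rfloor .
$$
The stage $(s_j,\theta_j)$ has $A=k^2$. Its parameter $w$ satisfies $2w+2\le8\sqrt{s_j}\ln k+2\le\ell\sqrt{s_j}$. Together with induction on $j$, this gives
$$
2w+2\le s_{j+1},\qquad s_j\le\ell^2k^{3/2^j}. \tag{3}
$$
In particular, $s_jA\le k^{O(1)}$ uniformly in $j$. We use the stages $j=0,\dots,r-1$, where $r$ depends on the budget.

**Large budgets, $b\ge\ell^4$.** Take $r=\lceil\log(6\log k/\log b)\rceil=O(\lambda)$. By (3), $s_r\le\ell^2\sqrt b\le b$.

**Small budgets, $b<\ell^4$.** Take $r=\lceil\log(3\log k)\rceil$, so that $s_r\le2\ell^2$. We then add the *halving stage* $(s_r,1/2)$, which has $w+1=b_0$ and $A\le k^{\log(32\ell^2)}$. Since $\log b<4\log(8\log k)$ and $\lambda\ge1$, we have $1+\log\log k=O(\lambda)$.

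In both cases, the product of the factors $3sA$ over the stages is $k^{O(\lambda)}$.

Finally, let $f$ be as in Theorem 2. Its support has at most $2k$ strings, and at most $2k-1\le s_0$ features separate them. Indeed, while two of the strings have the same projection, adding a feature on which they differ increases the number of distinct projections. Hence $\|f\|_1\le2k\|f\|_{(s_0)}$. Applying (2) at every stage gives $\|f\|_{(s_0)}\le k^{O(\lambda)}\|f\|_{(b)}$. ∎

### A.4 Proof of Theorem 3

The proof has four steps:

1. We find one support point of a sparse nonnegative measure (A.4.1).
2. We learn a whole marginal by finding its points one at a time (A.4.2).
3. We compose the stages (A.4.3).
4. We answer the remaining queries from data (A.4.4).

#### A.4.1 Find One Support Point

**Lemma 3.** *Let $\nu\ge0$ have at most $k$ support points and total mass in $[m,3m]$, where $m>0$ is known. With $O(s^2A)$ queries to a $(w+1,\,m/(32sA))$-oracle for $\nu$, we can find a string $z$ with $\nu(z)>0$.*

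*Proof.* Let $h=m/A$ and $\eta=h/(32s)$, and write $\hat\nu$ for the oracle's answers. We explore a binary tree of subcubes, starting from the whole cube. At a node $C$, we proceed as follows.

1. If $\hat\nu(C)<h-\eta$, discard $C$.
2. Otherwise, query $C\cap\{x_i=0\}$ and $C\cap\{x_i=1\}$ for every $i$, assigning the value zero to an empty set.
3. If both answers are at least $\hat\nu(C)/(4s)$ for some $i$, choose one such $i$. Make its two halves the children of $C$, unless $C$ already has depth $w$.
4. If there is no such $i$, let $z_i$ be the value with the larger answer, output $z$, and halt.

**Every output is correct.** A node that is not discarded has $\nu(C)\ge h-2\eta\ge h/2$. Hence $\eta\le\nu(C)/(16s)$. If the node outputs $z$, then for every $i$,
$$
\nu(C\cap\{x_i\ne z_i\})\le\frac{17}{16}\cdot\frac{\nu(C)}{4s}+\frac{\nu(C)}{16s}<\frac{\nu(C)}{2s}.
$$
A union bound gives $\nu(z)>\nu(C)/2>0$. If the node instead chooses a feature in Step 3, each half has mass at least
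$$
\frac{15}{16}\cdot\frac{\nu(C)}{4s}-\frac{\nu(C)}{16s}\ge\frac{\nu(C)}{16s}. \tag{4}
$$

**Some node produces an output.** Let $u(C)$ be the number of support points in $C$. Call a subcube at depth $t$ *good* if
$$
1\le u(C)\le k(1-\theta)^t\qquad\text{and}\qquad\nu(C)\ge h\,u(C)^\alpha .
$$
The root is good, and a good node is never discarded. Suppose that a good node with $u$ support points chooses a feature. By (4), both halves contain support points. One of the halves is good:

- If a half has $u'\le\theta u$ support points, then its mass is at least $\theta^\alpha hu^\alpha\ge h(u')^\alpha$ by (1) and (4).
- Otherwise, both halves have $u_0,u_1<(1-\theta)u$ support points. Since $u_0^\alpha+u_1^\alpha\le u^\alpha$, at least one of them satisfies the mass condition.

A good subcube has depth at most $w$, so this half is a child in the tree. Following good children must therefore end at a node that produces an output, unless the search has already halted with an output elsewhere.

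**The number of queries.** Nodes at the same depth are disjoint, so at most $3m/(h/2)=6A$ of them are kept. By (4), no feature is chosen twice on a path, so the depth is at most $s$. The tree has $O(sA)$ nodes, and each makes $O(s)$ queries. ∎

#### A.4.2 Learn a Marginal

**Lemma 4.** *Let $\pi$ be $k$-sparse. With $(sA)^{O(1)}$ arithmetic operations and queries to a $(2w+2,\ \varepsilon/(sA)^{O(1)})$-oracle for $\pi$, we can compute a vector $\hat\pi$ with at most $k$ nonzero entries and $\|\hat\pi-\pi\|_1\le\varepsilon$.*

*Proof.* Set
$$
B=3sA,\qquad\beta=\frac{\varepsilon}{7kB},\qquad\tau=\frac{\beta}{32sAB},
$$
and let the oracle have tolerance $\tau$. We maintain a set $Y\subseteq\operatorname{supp}\pi$, initially empty.

**Enlarging $Y$.** Apply Lemma 1 to $Y$ and $g=0$. The resulting expansion $\psi$ vanishes on $Y$ and is at least one elsewhere. Thus $\nu(x)=\psi(x)\pi(x)$ is nonnegative, has support $\operatorname{supp}\pi\setminus Y$, and has total mass at least $\pi(Y^c)$. Since $\nu(C)=\pi(\psi\mathbf 1_C)$, we can simulate a $(w+1,B\tau)$-oracle for $\nu$ with at most $B$ queries per call.

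Let $\widehat M$ be the estimate of the total mass of $\nu$. Its error is at most $B\tau\le\beta$. If $\widehat M\ge2\beta$, put $m=\widehat M/2\ge\beta$. The total mass then lies in $[m,3m]$, and $B\tau\le m/(32sA)$. Lemma 3 returns a new support point, which we add to $Y$ before repeating.

After at most $k$ additions, we have $\widehat M<2\beta$. At that point, $\pi(Y^c)\le3\beta$.

**Estimating the frequencies.** For each $y\in Y$, let $P_y$ be the expansion of Lemma 1 for the set $Y$ and the function $g(x)=\mathbf 1\{x=y\}$. Let $\hat\pi(y)$ be the oracle's estimate of $\pi(P_y)$, and set $\hat\pi=0$ outside $Y$. Since $|P_y|\le B$ everywhere,
$$
|\hat\pi(y)-\pi(y)|\le B\,\pi(Y^c)+B\tau\le4\beta B .
$$
Consequently, $\|\hat\pi-\pi\|_1\le4\beta kB+3\beta\le\varepsilon$. ∎

#### A.4.3 Compose the Stages

To answer a query of width at most $s$, apply Lemma 4 to the marginal on the queried features and return the relevant entry. Each stage $(s,\theta)$ therefore simulates an $(s,\varepsilon)$-oracle from an oracle of width $2w+2$. It multiplies the number of queries and the inverse tolerance by $(sA)^{O(1)}$.

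**The first stage.** We learn $\pi$ itself to error $\varepsilon/2$ using the stage $(d,1/k)$. Here $A=\max\{k,16d\}$ and $2w+2\le2k\ln k+2\le s_0$. Setting the negative entries of the result to zero and normalizing gives a $k$-sparse distribution with error at most $\varepsilon$.

**The intermediate stages.** We next apply the stages of A.3.3. By (3), the queries of each stage are narrow enough for the following one. For large budgets, the final width is $s_r\le b$. For small budgets, the halving stage leaves queries of width $2b_0$, and one more step is needed.

**The last stage for small budgets.** Fix a set $S$ of at most $2b_0$ features, and let $\pi_S$ be the marginal on $S$. Query every subcube of width at most $b_0$ on these features with tolerance $\tau$. By linear programming, find a distribution $\rho$ on $\{0,1\}^S$ that is within $\tau$ of every answer. This program has at most $4k^2$ variables and $k^{O(1)}$ constraints, and $\pi_S$ is feasible.

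Since $\rho\ge0$, the difference $\pi_S-\rho$ has at most $k$ positive entries. Lemma 2 for the stage $(2b_0,1/2)$ gives
$$
\|\pi_S-\rho\|_1\le6b_0\,k^{\log(32b_0)}\cdot2\tau=k^{O(\lambda)}\tau .
$$
Thus $\rho$ answers the query, and only width $b_0\le b$ has been used.

Multiplying the factors of all stages, the algorithm makes at most $Q$ queries to a $(b,\tau_*)$-oracle, where
$$
Q\le d^{O(1)}k^{O(\lambda)},\qquad\tau_*=\frac{\varepsilon}{d^{O(1)}k^{O(\lambda)}} .
$$
Oracle answers can be rounded to precision comparable to their tolerance, which changes only the constants. The running time is then polynomial in $d$, $k^\lambda$ and $\log(1/\varepsilon)$.

#### A.4.4 Answer the Queries from Data

We estimate a subcube from the instances in which all of its features are available. As in the available-case analysis of Rezvan et al. (2026), we bound the number of such instances by a Chernoff bound and the estimation error by Hoeffding's inequality.

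Let $n_0=\lceil4\tau_*^{-2}\ln(4Q/\delta)\rceil$. For each query, request its features from $\lceil2n_0/q\rceil$ fresh instances. The expected number of usable instances is at least $2n_0$. Hence fewer than $n_0$ are usable with probability at most $e^{-n_0/4}\le\delta/(4Q)$.

Conditional on the masks and on all earlier queries, the usable instances are i.i.d. from $\pi$. When at least $n_0$ are usable, the empirical frequency of the subcube has error above $\tau_*$ with probability at most $2e^{-2n_0\tau_*^2}\le\delta/(2Q)$.

We stop the algorithm if it exceeds its query or time bound, which cannot happen while the answers are valid. By a union bound, all answers are valid with probability at least $1-\delta$. The number of instances is at most
$$
Q\left\lceil\frac{2n_0}{q}\right\rceil\le\frac{d^{O(1)}k^{O(\lambda)}}{q\,\varepsilon^2}\log\frac2\delta ,
$$
which proves the theorem. ∎
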